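# Optimal Ranking by Lifts: The Exact Oracle and the Minimax Regret under Cost-Weighted FDR Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that runs $N$ A/B tests may wish to maximize expected profit subject to a bound on the cost-weighted false discovery rate (FDR). Basu and Berman (2024) proposed the Ranking by Lifts (RBL) rule for this problem. They showed that its oracle version is valid and rank-optimal and that its data-driven version is asymptotically valid. We establish optimality among all decision rules. A sorting algorithm solves the oracle problem for every $N$ under arbitrary dependence. It is exact under a sign condition and otherwise loses at most the value of one experiment. For independent experiments, the profit that RBL forgoes is asymptotically a constant, a multiple of $\log N$ or a multiple of $N$, and we find each coefficient. In the first regime, with unknown mixture weights in the prior, we construct a valid data-driven rule whose total regret converges to an explicit constant. No valid rule attains a smaller constant in the local minimax sense.

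## 1 Introduction

An experimentation program compares many challengers with the treatments currently in use. Each switch has a cost, which is wasted if the challenger is no better. Basu and Berman (2024) therefore maximize the expected profit from lifts while keeping the expected wasted share of the investment below $\alpha$. This share is the weighted FDR of Benjamini and Hochberg (1997).

### 1.1 Posterior and Expected False Discovery Control

RBL fills a knapsack until the *posterior* wasted share reaches $\alpha$. Proposition 2 of Basu and Berman justifies the order in which that knapsack is filled. The original constraint concerns only an average over data sets, however, so it allows other rules. Their Proposition 3 gives FDR at most $\alpha+o(1)$ for the data-driven rule, with no guarantee on profit.

The closest optimality results concern equal costs and equal gains. In that setting Heller and Rosset (2021) find the optimal oracle. Nie and Wu (2023) find its first-order asymptotic performance and match it with an asymptotically valid data-driven rule. First-order results of this kind leave an error of $o(N)$ in total profit. We allow unequal costs and signed profits, and at the levels we call regular we reduce this error to $o(1)$.

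### 1.2 Executive Summary

- **Oracle.** The ranking of RBL should be run at a level chosen from the data. Proposition 1 finds the best such rule and compares it with all valid rules in finite samples.
- **Cost of a fixed level.** Proposition 2 gives the regret of RBL, with sharp constants, in three regimes determined by the population profit curve.
- **Cost of an unknown prior.** Propositions 3 and 4 show that, at regular levels, the local minimax regret of valid rules converges to $\frac12\operatorname{tr}(JF^{-1})$. Here $F$ is the Fisher information and $J$ is explicit. The optimal profit itself is of order $N$.

### 1.3 Paper Organization

Section 2 sets up the problem, Section 3 describes the procedures, and Section 4 proves their guarantees. Section 5 works out an example. Sections 6 and 7 cover related work and limitations.

## 2 Problem Formulation

Experiment $i$ has an unknown lift $\ell_i$, a known baseline profit $\Pi_i$ and a known switching cost $c_i>0$. Lifts and data have a joint distribution with $\mathbb E\sum_i|\Pi_i\ell_i|<\infty$. Let
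$$v_i=\mathbb E[\Pi_i\ell_i\mid\text{data}],\qquad q_i=\Pr(\ell_i\le0\mid\text{data}).$$
For $x\in[0,1]^N$ put
$$V(x)=\sum v_ix_i,\qquad C(x)=\sum c_ix_i,\qquad Q(x)=\frac{\sum c_iq_ix_i}{C(x)},\qquad Q(0)=0.$$
A rule $\delta\in\{0,1\}^N$ depends on the data and on independent randomization. By conditioning on the data, its expected profit is $\mathbb EV(\delta)$ and its cost-weighted FDR is $\mathbb EQ(\delta)$. It is *valid* if $\mathbb EQ(\delta)\le\alpha$, where $0<\alpha<1$. The benchmark is
$$\mathrm{OPT}_N=\sup\{\mathbb EV(\delta):\mathbb EQ(\delta)\le\alpha\},$$
and the *regret* of $\delta$ is $\mathrm{OPT}_N-\mathbb EV(\delta)$. Regret is a total over the $N$ experiments.

Proposition 1 needs nothing more. The asymptotic results use the following condition.

**Assumption A.** The experiments are i.i.d., with observations $X_i=(Z_i,Y_i)$. The covariate $Y$ lies in a compact metric space, and $c=c(Y)$ is continuous and positive. Given $Y=y$, the statistic $Z$ has a positive, jointly continuous density $p(z\mid y)$ on $\mathbb R$. The functions $v(z,y)$ and $q(z,y)$ are bounded and continuous, with continuous derivatives $\partial_zv>0>\partial_zq$. For each $y$, we have $q\to1$ and $\lim v\le0$ as $z\to-\infty$, while $q\to0$ and $\lim v>0$ as $z\to\infty$.

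The main example is the *Gaussian lift model*: $\ell=e^\zeta-1$ and $Z\mid\zeta,Y\sim N(\zeta,\sigma^2)$. The covariate $Y=(\sigma,\Pi,c)$ lies in a compact subset of $(0,\infty)^3$ and is independent of $\zeta$. The prior of $\zeta$ has compact support, with $0<\Pr(\zeta\le0)<1$. Assumption A holds because $\sigma^2\partial_zv=\Pi\operatorname{Cov}(e^\zeta,\zeta\mid X)$ and $\sigma^2\partial_zq=\operatorname{Cov}(\mathbf 1\{\zeta\le0\},\zeta\mid X)$, and the limits follow from Bayes' formula.

**Assumption B (unknown prior).** The Gaussian lift model holds with prior $\sum_{j=0}^d\eta_jH_j$, where $\eta_0=1-\sum_{j\ge1}\eta_j$. The $H_j$ are known, linearly independent, compactly supported distributions that together charge both $(-\infty,0]$ and $(0,\infty)$. The weights $\eta=(\eta_1,\dots,\eta_d)$ are unknown.

A dot denotes a derivative in $\eta$. On compact subsets of the open simplex, every $\eta$-derivative of $v_\eta$, $q_\eta$ and $\log p_\eta$ is bounded uniformly in $X$, since the $j$th component density is at most $p_\eta/\eta_j$. Write $\psi$ for the score and $F=\mathbb E\psi\psi^\top$. Gaussian convolution is injective, so $F$ is nonsingular.

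## 3 Procedures for Optimizing Lifts

### 3.1 The Knapsack at a Given Level

For $a\in[0,1]$ define the weight $w_a=c(q-a)$ and the function $g_{t,a}=v-tw_a$. Linear programming duality gives
$$K_N(a):=\max\{V(x):x\in[0,1]^N,\ Q(x)\le a\}=\min_{t\ge0}\sum_i\{v_i-tc_i(q_i-a)\}^+.\tag{1}$$
If $\hat t$ attains the minimum, every optimal $x$ equals $\mathbf 1\{g_{\hat t,a}>0\}$ wherever $g_{\hat t,a}\ne0$. If also $\hat t>0$ and $x\neq0$, then $Q(x)=a$.

After complementing the variables of negative weight, RBL at level $a$ is the greedy algorithm of Dantzig (1957) for (1). It gives a *fractional solution* with at most one fractional coordinate. Stopping before that coordinate gives a decision with
$$Q\le a,\qquad V\ge K_N(a)-\max_i|v_i|.\tag{2}$$
Randomizing that coordinate instead preserves the expected value. We credit RBL with the exact $q_i$ and with the larger profit $\mathrm{RBL}_N=\mathbb EK_N(\alpha)$.

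### 3.2 The Proposed Oracle Algorithm

> **Oracle algorithm**
>
> **Step 1.** For each $t\ge0$, order the experiments by decreasing $v_i/c_i-tq_i$, breaking ties by index. Let $\mathcal C$ be the family of initial segments of these orders, including the empty one.
>
> **Step 2.** Put $f_\lambda=V-\lambda Q$. Let $\lambda^*$ minimize the convex function $\Upsilon(\lambda)=\lambda\alpha+\mathbb E\max_{\mathcal C}f_\lambda$ over $\lambda\ge0$.
>
> **Step 3.** Among the maximizers of $f_{\lambda^*}$ in $\mathcal C$, let $\delta^-$ and $\delta^+$ have the smallest and largest $Q$. If $\lambda^*=0$, use $\delta^-$. Otherwise choose between them with a coin whose bias makes the FDR equal to $\alpha$.

The multiplier and the coin's bias depend only on the model. The order in Step 1 changes at no more than $\binom N2$ values of $t$. Once those two numbers are fixed, the rule therefore takes $O(N^3\log N)$ operations.

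### 3.3 Deriving the Population Components

Under Assumption A, the population version of (1) is
$$k(a)=\inf_{t\ge0}\Psi(t,a),\qquad\Psi(t,a)=\mathbb Eg_{t,a}^+.$$
Note that $k(0)=0$. Let $\bar a=\mathbb E[cq\mathbf 1\{v>0\}]/\mathbb E[c\mathbf 1\{v>0\}]$, the level at which the constraint stops binding.

For $t>0$ and $0<a<1$, the function $g_{t,a}(\cdot,y)$ is increasing and has a single root $z_{t,a}(y)$. This root is continuous, and it is continuously differentiable in $(t,a)$. Define a semi-inner product on the decision boundary by
$$\langle f,h\rangle=\mathbb E\left[\frac{fhp}{\partial_zg_{t,a}}\big(z_{t,a}(Y),Y\big)\right].$$
Perturbing $g=g_{t,a}$ by $\epsilon h$ moves the root by $-\epsilon h/\partial_zg$ to first order. It therefore changes $\mathbb E[f\mathbf 1\{g>0\}]$ at rate $\langle f,h\rangle$.

**Lemma 1 (Profit curve).** *For $0<a<\bar a$, the function $\Psi(\cdot,a)$ has a unique minimizer $t_a>0$. Put $g_a=g_{t_a,a}$, $I_a=\mathbf 1\{g_a>0\}$ and $\bar c_a=\mathbb E[cI_a]$, and take inner products at $(t_a,a)$. Then $\mathbb E[w_aI_a]=0$ and $\|w_a\|>0$. The curve $k$ is twice continuously differentiable on $(0,\bar a)$, with $k'=\mu_a$ and $k''=-\rho_a$, where*
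$$\mu_a=t_a\bar c_a,\qquad b_a=\frac{\bar c_a-t_a\langle w_a,c\rangle}{\|w_a\|^2},\qquad\rho_a=b_a^2\|w_a\|^2-t_a^2\|c\|^2.$$

**Proof.** The function $\Psi(\cdot,a)$ is convex and tends to infinity. Its slope at zero is $-\mathbb E[w_a\mathbf 1\{v>0\}]<0$. So its minimizers are positive and satisfy $\mathbb E[w_a\mathbf 1\{g>0\}]=0$.

Suppose $\|w_a\|=0$ at a minimizer. Then $w_a$ vanishes at the root for almost every $y$, so $\{g>0\}=\{w_a<0\}$ almost surely. This contradicts the preceding equation.

Differentiation gives
$$\Psi_a=t\bar c,\qquad\Psi_{tt}=\|w_a\|^2,\qquad\Psi_{ta}=\bar c-t\langle w_a,c\rangle,\qquad\Psi_{aa}=t^2\|c\|^2.$$
Thus the minimizer is unique. The implicit function theorem gives $k'=\Psi_a$ and $k''=\Psi_{aa}-\Psi_{ta}^2/\Psi_{tt}$. ∎

We call $\alpha\in(0,\bar a)$ **regular** if $\rho_\alpha>0$ and the tangent to $k$ at $\alpha$ lies strictly above $k$ elsewhere on $[0,1]$.

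Every model satisfying Assumption A has regular levels. As $a\uparrow\bar a$ we have $t_a\to0$, because a positive limit point would make $\Psi(\cdot,\bar a)$ flat at a positive minimizer, which the proof above excludes. Hence $k'(a)\to0$ and $k(a)\to\mathbb Ev^+=\max k$. For $0<\mu<\sup_ak(a)/a$, the upper semicontinuous function $k(a)-\mu a$ therefore has all its maximizers in $(0,\bar a)$. The maximizer is unique for all but countably many $\mu$. By Sard's theorem applied to $k'$, it is regular for almost every $\mu$.

At a regular level we drop the subscript $\alpha$ and define
$$r=bw+tc,\qquad B(f,h)=\langle f,h\rangle-\frac t{\bar c}\big(\langle w,f\rangle\langle c,h\rangle+\langle c,f\rangle\langle w,h\rangle\big).$$
Substitution gives
$$\mathbb E[rI]=\mu,\qquad\langle w,r\rangle=\bar c,\qquad t\langle c,r\rangle=b\bar c-\rho,\qquad B(r,r)=\rho.\tag{3}$$
The form $B$ is positive semidefinite. Indeed, $\rho>0$ and the Cauchy–Schwarz inequality imply $\bar c>t(\langle w,c\rangle+\|w\|\|c\|)$, while $2\langle w,h\rangle\langle c,h\rangle\le(\langle w,c\rangle+\|w\|\|c\|)\|h\|^2$.

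Under Assumption B, let $\mathcal R$ be the set of $\eta$ in the open simplex at which $\alpha$ is regular. For $\eta\in\mathcal R$, put $\dot g=\dot v-tc\dot q$ and $\Gamma=\mathbb E[rI\psi]$, and define
$$m=\dot g-\frac{\mathbb E[c\dot qI]+\langle w,\dot g\rangle}{\|w\|^2}\,w-\frac\Gamma\rho\,r,\qquad J_{jl}=B(m_j,m_l),\qquad\kappa(\eta)=\tfrac12\operatorname{tr}(JF^{-1}).\tag{4}$$

### 3.4 The Proposed Data-Driven Algorithm

Write $P_N$ for the average over experiments. We will see that the best oracle level is essentially $\alpha+P_N\chi^\circ_\eta$, where
$$\chi^\circ_\eta=(rI-\mu)/\rho.$$
This function is continuous in $\eta$ in mean square, but we need a smooth version.

Fix a compact set $\mathcal K\subset\mathcal R$ and $\epsilon>0$. Take finitely many smooth functions $\omega_l\ge0$ that sum to one on $\mathcal K$, each supported near a point $\eta^l\in\mathcal K$, and set
$$\chi_\eta=\sum_l\omega_l(\eta)\{\chi^\circ_{\eta^l}-\mathbb E_\eta\chi^\circ_{\eta^l}\}.$$
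Then $\mathbb E_\eta\chi_\eta=0$, and $\chi_\eta$ has bounded $\eta$-derivatives of each order. We take the supports small enough that $\rho\operatorname{Var}_\eta(\chi_\eta-\chi_\eta^\circ)\le\epsilon$ on $\mathcal K$.

> **Data-driven algorithm**
>
> **Step 1.** Compute a maximum likelihood estimate $\hat\eta$.
>
> **Step 2.** Using $v_{\hat\eta}$ and $q_{\hat\eta}$, run RBL at level $\hat a=\alpha+P_N\chi_{\hat\eta}-\beta/N$, clipped to $[0,1]$. Randomize the fractional coordinate. Here $\beta=\beta_N(\hat\eta)+\epsilon$, where $\alpha+\beta_N(\eta)/N$ is the FDR under $\eta$ of Steps 1–2 with $\beta=0$.
>
> **Step 3.** Cancel all switches if the empirical distribution function of the $Z_i$ is farther than $N^{-1/4}$, in the supremum norm, from the model distribution function of every $\eta\in\mathcal K$.

The correction $\beta_N(\hat\eta)$ is a parametric bootstrap expectation, which we treat as computed exactly.

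## 4 Statistical Guarantees

### 4.1 Properties of the Oracle Procedure

**Proposition 1 (Validity and finite-sample optimality).** *For every $N$ and every joint distribution, the oracle algorithm is valid. Let $f^*=\max_{[0,1]^N}f_{\lambda^*}$. The regret is at most*
$$\mathbb E\left[\mathbf 1\{f^*>0\}\min\left\{\max_jv_j^-,\ \frac{\max_j(c_jv_j^-)\,\max_i(v_i/c_i)}{f^*}\right\}\right].\tag{5}$$
*The regret is zero if, almost surely,*
$$v_j<0\le v_i\quad\Longrightarrow\quad q_j\ge q_i.\tag{6}$$

Condition (6) holds when all values are nonnegative, which covers every weighted count of true discoveries. It also holds in the Gaussian lift model with a common $\sigma$ and arbitrary profits and costs. The Appendix shows that exact optimization is NP-hard in general.

**Proof.** Since $\Upsilon(\lambda)\ge\lambda\alpha$, a minimizer exists. At $\lambda^*$, the right derivative of $\Upsilon$ is $\alpha-\mathbb EQ(\delta^-)\ge0$. If $\lambda^*>0$, the left derivative is $\alpha-\mathbb EQ(\delta^+)\le0$. So the coin exists, the rule is valid, and its profit is $\Upsilon(\lambda^*)$.

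Any valid $\delta$ has profit at most $\mathbb Ef_{\lambda^*}(\delta)+\lambda^*\alpha\le\mathbb Ef^*+\lambda^*\alpha$. It remains to bound $f^*-\max_{\mathcal C}f$, where $f=f_{\lambda^*}$.

The function $f$ is upper semicontinuous, so it has a maximizer $x$ on the cube. If $f^*=0$, the empty set attains it. Suppose $f^*>0$, and put
$$t=\lambda^*/C(x),\qquad w_i=c_i\{q_i-Q(x)\},\qquad g_i=v_i-tw_i.$$
Whenever $x+h$ is a nonzero point of the cube, $Q(x+h)-Q(x)=w\cdot h/C(x+h)$. Therefore
$$f(x+h)-f(x)=g\cdot h+\frac{t\,(w\cdot h)(c\cdot h)}{C(x+h)}.\tag{7}$$

Taking small $h$ shows that $x_i=1$ if $g_i>0$ and $x_i=0$ if $g_i<0$. Moving mass among the coordinates with $g_i=0$, at fixed total cost, changes neither $f$ nor $t$. We may thus fill those coordinates in index order. Since $g_i/c_i=v_i/c_i-tq_i+tQ(x)$, the resulting maximizer is a member of $\mathcal C$, except that its last coordinate $j$ may be fractional.

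Suppose it is fractional, and apply (7) at this new maximizer, again called $x$. Both directions along coordinate $j$ are feasible, so $g_j=0$ and $tw_j\le0$. Hence $v_j=tw_j\le0$. Rounding $x_j$ up gives $\delta\in\mathcal C$ with
$$f^*-f(\delta)=\frac{v_j^-c_j(1-x_j)^2}{C(\delta)}.$$
Now $C(\delta)\ge c_j$ and $f^*\le V(x)\le C(\delta)\max_i(v_i/c_i)$. This proves (5).

Under (6), deleting all negative-valued experiments from $x$ cannot increase $Q$, and it strictly increases $V$ if any are present. So none are present, and the rounding loss is zero. ∎

### 4.2 Second-Order Expansions

Assumption A holds from now on. Put $\mathbb G_N=\sqrt N(P_N-\mathbb E)$ and $\Delta=1+\sup_{f\in\mathcal F}|\mathbb G_Nf|$. The class $\mathcal F$ contains:

- the functions $g_{t,a}^+$, for $t$ in a fixed large interval and $a\in[0,1]$;
- the functions $f\mathbf 1\{Z>z_{t,a}(Y)+s\}$ and their versions with $\ge$, for $f\in\{1,c,cq\}$, $|s|\le1$, and $(t,a)$ in a fixed compact subset of $(0,\infty)\times(0,1)$.

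Under Assumption B, $\eta$ also ranges over a compact neighborhood. We then allow $f=c\dot q$ and add the coordinates of $\psi$, $\chi$ and their first two derivatives.

The roots are Lipschitz in finitely many parameters, and the density is bounded near them. So $\mathcal F$ is a bounded class whose $L^2$ bracketing numbers grow polynomially. The bracketing maximal inequality bounds the mean supremum by a multiple of the entropy integral (van der Vaart, 1998, Corollary 19.35), which gives $\mathbb E\Delta=O(1)$. The bounded differences inequality then gives sub-Gaussian tails, uniformly in $N$ and $\eta$.

We write $\lesssim$ for inequality up to a constant. The *good event* is $\{\Delta\le\epsilon_0\sqrt N\}$ for a small constant $\epsilon_0$. Its complement has exponentially small probability, and there $N\lesssim\Delta^2$. Finally, let
$$G_a=\sum_ig_a^+(X_i)-Nk(a).$$

**Lemma 2 (Knapsack values).**

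*(i) Fix $a_0\in(0,\bar a)$. For $a$ near $a_0$,*
$$|G_a-G_{a_0}|\lesssim\sqrt N|a-a_0|\Delta,\qquad|K_N(a)-Nk(a)-G_a|\lesssim\Delta^2.$$

*(ii) If a line $\Lambda$ is strictly above $k$ on a compact set, there is $\gamma>0$ such that $K_N(a)\le N\Lambda(a)-\gamma N+\sqrt N\Delta$ on that set.*

*(iii) Suppose $\Pr(q\le a)=o(a)$ as $a\downarrow0$, and let $\mu>0$. On a fixed neighborhood of zero, $K_N(a)\le N\mu a/2+W_N$, where $W_N\ge0$ and $\mathbb EW_N=O(1)$.*

**Proof.** (i) Integrating derivatives along segments shows that $\mathbb G_Ng_{t,a}^+$ is locally Lipschitz in $(t,a)$ with constant $\lesssim\Delta$. This gives the first bound.

The one-sided derivatives of $t\mapsto P_Ng_{t,a}^+$ are within $2\Delta/\sqrt N$ of $\Psi_t$, and $\Psi_{tt}>0$ near $t_a$. By convexity, $|\hat t-t_a|\lesssim\Delta/\sqrt N$ on the good event. There,
$$Nk(a)+G_a\ \ge\ K_N(a)\ \ge\ Nk(a)+\sqrt N\,\mathbb G_Ng^+_{\hat t,a}\ \ge\ Nk(a)+G_a-O(\Delta^2).$$
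Off the good event the bound is trivial.

(ii) For each $a$ in the set, some $t$ has $\Psi(t,a)<\Lambda(a)$. By continuity and compactness, finitely many $t$ suffice, with a common margin $\gamma$. Apply (1).

(iii) If $Q(x)\le a$, experiments with $q_i\le2a$ carry at least half of $C(x)$. Thus $K_N(a)\le Mn(a)$ for a constant $M$, where $n(a)=\#\{i:q_i\le2a\}$. Put
$$W_N=\sup_{a\le a_0}\{Mn(a)-N\mu a/2\}^+.$$
A positive term with $n(a)=j$ requires $j$ observations with $q\le2\min\{a_0,2Mj/(N\mu)\}$. For small $a_0$, each observation has this property with probability at most $j/(6N)$. The event therefore has probability at most $\binom Nj\{j/(6N)\}^j\le2^{-j}$. Hence $\mathbb EW_N\le\sum_jMj2^{-j}$. ∎

Under Assumption B, the implicit function theorem makes $t_a$ and $\mu_a$ continuously differentiable in $(\eta,a)$, and $\rho_a$ continuous. The finite cover in (ii) persists under small changes of $\eta$. Thus $\mathcal R$ is open, and (i) and (ii) hold locally uniformly in $\eta$.

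At a regular level define
$$L(x)=V(x)-N\mu\{Q(x)-\alpha\},\qquad L^*=\max_{[0,1]^N}L,\qquad R(x)=L^*-L(x).$$
Write $\xi_f=\mathbb G_N(fI)$. In the next lemma the true parameter may be any sequence $\eta_N\to\eta\in\mathcal R$, and all these quantities are evaluated at $\eta_N$. For a known model satisfying only Assumption A, set $u=0$.

**Lemma 3 (Local regret).**

*(i) For each $M$, $\ \sup\{\sum_i|x_i-I(X_i)|:R(x)\le M\}=O_P(\sqrt N)$.*

*(ii) Let $u,e$ be random and $O_P(1)$. Let $\hat x$ be the fractional solution at level $\alpha+e/\sqrt N$, computed under the parameter $\eta_N+u/\sqrt N$. Then $R(\hat x)\lesssim\Delta^2+|u|^2+e^2$, and*
$$R(\hat x)=\tfrac12B(\tilde h,\tilde h)+o_P(1),\qquad\tilde h=m^\top u+\Big(e-\frac{\xi_r-\Gamma^\top u}\rho\Big)r.\tag{8}$$

**Proof.** Since $\mu=t\bar c$, every $x\ne0$ satisfies
$$L(x)-\sum g_i^+=-\sum|g_i||x_i-I_i|+t\Big(\sum w_ix_i\Big)\frac{C(x)-N\bar c}{C(x)}.\tag{9}$$

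*A crude bound.* Let $\Delta'=\Delta+|u|+|e|$, and suppose $\Delta'/\sqrt N$ is small. As in Lemma 2(i), the multiplier of $\hat x$ satisfies $|\hat t-t|\lesssim\Delta'/\sqrt N$. So $\hat x$ differs from $I$ only in a strip of width $\lesssim\Delta'/\sqrt N$ around the root. The strip contains $\lesssim\sqrt N\Delta'$ observations, each with $|g|\lesssim\Delta'/\sqrt N$. Hence $C(\hat x)\gtrsim N$, the knapsack constraint binds, and (9) gives
$$\Big|L(\hat x)-\sum g_i^+\Big|\lesssim\Delta'^2.$$
This bound is trivial when $\Delta'/\sqrt N$ is not small.

*Localization.* Take any $x$ and put $a=Q(x)$. If $a$ is near $\alpha$, then $V(x)=\sum g_a(X_i)x_i$, and Lemma 2(i) gives
$$L(x)-\sum g_i^+\le-\frac{\rho N}4(a-\alpha)^2+O(\sqrt N|a-\alpha|\Delta)-\sum|g_a(X_i)||x_i-I_a(X_i)|.$$
Otherwise Lemma 2(ii) bounds the left side by $-\gamma N+2\sqrt N\Delta$. Together with the crude bound at $u=e=0$, this gives $|L^*-\sum g_i^+|\lesssim\Delta^2$. The bound on $R(\hat x)$ follows.

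Uniformly over $R(x)\le M$, the same inequalities give $a-\alpha=O_P(N^{-1/2})$ and $\sum|g_a||x-I_a|=O_P(1)$. Only $O_P(\sqrt N)$ observations have $|g_a|\le N^{-1/2}$ or $I_a\ne I$. This proves (i).

*Expansion.* The function thresholded by $\hat x$ is $g+h/\sqrt N+O_P(1/N)$, where
$$h=\dot g^\top u-\tau w+tec,\qquad\tau=\sqrt N(\hat t-t)=O_P(1).$$
For bounded continuous $f$ we claim that
$$\sqrt N\{P_N(f\hat x)-\mathbb E[fI]\}=\xi_f+\langle f,h\rangle+o_P(1),\qquad\sum|g_i||\hat x_i-I_i|=\tfrac12\|h\|^2+o_P(1).\tag{10}$$

First fix $(u,\tau,e)$ and consider the corresponding threshold rule $x$. Integrating across the strip shows that $\sqrt NP_N\{f(x-I)\}$ and $\sum|g_i||x_i-I_i|$ have means $\langle f,h\rangle+o(1)$ and $\|h\|^2/2+o(1)$. Both have variance $O(N^{-1/2})$.

Now cover a bounded set of $(u,\tau,e)$ by finitely many balls of radius $\epsilon$. Within one ball, decisions differ only in a strip of width $O(\epsilon/\sqrt N)$, which also contains all ties. With probability tending to one, this strip holds $O(\epsilon\sqrt N)$ observations. Both statistics then vary by $O(\epsilon)$ within the ball, which proves (10).

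By (9) and (10), $L(\hat x)-\sum g_i^+=\mathcal L(h)+o_P(1)$, where
$$\mathcal L(h)=-\tfrac12\|h\|^2+\frac t{\bar c}\,(\xi_w+\langle w,h\rangle)(\xi_c+\langle c,h\rangle).$$
The binding constraint gives $\xi_w+\langle w,h\rangle+\mathbb E[c\dot qI]^\top u-\bar ce=o_P(1)$. Solving for $\tau$ yields
$$h=h^*+\tilde h+o_P(1),\qquad h^*=-\frac{\xi_w}{\|w\|^2}\,w+\frac{\xi_r}\rho\,r.\tag{11}$$
From (3) and $\xi_r=b\xi_w+t\xi_c$,
$$\xi_w+\langle w,h^*\rangle=\frac{\bar c\,\xi_r}\rho,\qquad\frac t{\bar c}(\xi_c+\langle c,h^*\rangle)=-\frac{\xi_w}{\|w\|^2}+\frac{b\xi_r}\rho.$$
These equations say that $h^*$ is a stationary point of $\mathcal L$. Hence
$$\mathcal L(h^*)-\mathcal L(h)=\tfrac12B(h-h^*,h-h^*)\ge0.$$

Finally, if $x$ maximizes $L$, so does the fractional solution at level $Q(x)$. By localization, that solution has $u=0$ and $e=O_P(1)$. Thus $L^*-\sum g_i^+\le\mathcal L(h^*)+o_P(1)$. The choice $u=0$, $e=\xi_r/\rho$ gives the reverse inequality, and (8) follows. ∎

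### 4.3 The Profit Forgone at a Fixed Level

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Proposition 2 (Three regimes).** *Suppose Assumption A holds and $0<\alpha<\bar a$. Then $\mathrm{RBL}_N=Nk(\alpha)+O(1)$.*

*(a) If $\alpha$ is regular, the oracle algorithm has regret $O(1/N)$, whereas*
$$\mathrm{OPT}_N-\mathrm{RBL}_N\ \longrightarrow\ \frac{\operatorname{Var}(rI)}{2\rho}>0.$$

*For (b) and (c), let a line $\Lambda\ge k$ touch $k$ on $[0,1]$ at exactly two points $0\le a_1<a_2<\bar a$. Assume $\rho_{a_j}>0$ whenever $a_j>0$. If $a_1=0$, assume $\Pr(q\le a)=o(a)$ and set $g_0^+=0$. Put $s^2=\operatorname{Var}(g_{a_2}^+-g_{a_1}^+)$, which is positive.*

*(b) If $\alpha\in\{a_1,a_2\}$, then*
$$\mathrm{OPT}_N-\mathrm{RBL}_N=(1+o(1))\,\frac{s^2\log N}{2\rho_\alpha(a_2-a_1)^2}.$$

*(c) If $a_1<\alpha<a_2$ and $\pi=(\alpha-a_1)/(a_2-a_1)$, then*
$$\mathrm{OPT}_N-\mathrm{RBL}_N=N\{\Lambda(\alpha)-k(\alpha)\}+s\,\varphi(\Phi^{-1}(\pi))\sqrt N+O(1).$$

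**Proof.** The first statement follows from Lemma 2(i). Both variances are positive because the variables concerned have positive means and vanish with positive probability.

*Part (a).* Every valid rule has profit at most $\mathbb EL^*$. Conversely, take $u=0$ and $e=\xi_r/\rho$ in Lemma 3, clipping the level to $[0,1]$. Uniform integrability gives $\mathbb ER(\hat x)\to0$. On the good event $Q(\hat x)=\alpha+e/\sqrt N$, and $\mathbb Ee=0$.

Randomizing the fractional coordinate preserves $\mathbb EV$. It changes $\mathbb EQ$ by $O(N^{-2})$, because the second derivatives of $Q$ are $O(N^{-2})$ when $C\gtrsim N$. Cancelling all switches with probability $O(N^{-2})$ then gives a valid rule. Hence
$$\mathrm{OPT}_N=\mathbb EL^*+o(1).\tag{12}$$
The same argument proves (12) along any sequence $\eta_N\to\eta\in\mathcal R$.

RBL corresponds to $u=e=0$, and its constraint binds on the good event. By (3) and (8), its regret is $\mathbb E\xi_r^2/(2\rho)+o(1)$.

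For the oracle algorithm, fix $a\in(0,\alpha)$. The proof of Proposition 1 and Lemma 2(i) give
$$Nk(a)+\lambda^*(\alpha-a)-O(1)\le\Upsilon(\lambda^*)\le\mathrm{OPT}_N=Nk(\alpha)+O(1).$$
Letting $a\uparrow\alpha$ shows $\limsup\lambda^*/N\le\mu$. Regularity gives $k(\alpha)>\mu\alpha$. So $f^*\ge K_N(\alpha)-\lambda^*\alpha\gtrsim N$ on the good event, and (5) is $O(1/N)$.

*An upper bound for (b) and (c).* Let $\mu>0$ be the slope of $\Lambda$, and set $G_0=0$ and $1/\rho_0=0$. For fixed $\epsilon>0$ and deterministic $y=o(\sqrt N)$, we claim that
$$\mathrm{OPT}_N\le N\Lambda(\alpha)+\mathbb E\max_{j=1,2}\left\{G_{a_j}-\sqrt Ny(a_j-\alpha)+\frac{(1+\epsilon)y^2}{2\rho_{a_j}}\right\}+O(1).\tag{13}$$
Using the multiplier $N\mu+\sqrt Ny\ge0$, we have
$$\mathrm{OPT}_N-N\Lambda(\alpha)\le\mathbb E\sup_a\{K_N(a)-N\Lambda(a)-\sqrt Ny(a-\alpha)\}.$$

Near a point $a_j>0$, put $e=\sqrt N(a-a_j)$. By Lemma 2(i), the expression in braces is at most
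$$G_{a_j}-\sqrt Ny(a_j-\alpha)-ye-\frac{\rho_{a_j}e^2}{2+\epsilon}+O(|e|\Delta+\Delta^2).$$
Absorb $|e|\Delta$ by replacing $2+\epsilon$ with $2+2\epsilon$, and maximize over $e$. This gives the $j$th term of (13), plus $O(\Delta^2)$.

Near $a_1=0$, Lemma 2(iii) gives the first term, plus $W_N$. Elsewhere, by Lemma 2(ii), the expression exceeds the second term by at most $-\gamma N/2+2\sqrt N\Delta\lesssim\Delta^2$. This proves (13).

*Part (c).* Let $D=G_{a_2}-G_{a_1}$ and $z=\Phi^{-1}(1-\pi)$. For bounded i.i.d. summands, the standardized sum is within $O(N^{-1/2})$ of the normal law in Wasserstein distance (Chen, Goldstein and Shao, 2011, Chapter 4). So $\mathbb E(D-x)^+$ equals its normal counterpart up to $O(1)$, uniformly in $x$. With $y=sz/(a_2-a_1)$, inequality (13) gives
$$\mathrm{OPT}_N-N\Lambda(\alpha)\le\pi sz\sqrt N+\mathbb E(D-sz\sqrt N)^++O(1)=s\varphi(z)\sqrt N+O(1).$$

For the converse, let $A$ be an event of probability $\pi$ on which $D$ takes its largest values, with ties randomized. Use the decision (2) at level $a_2$ on $A$ and at level $a_1$ otherwise. This rule is valid, and its profit is $N\Lambda(\alpha)+\mathbb E[D\mathbf 1_A]+O(1)$. Finally,
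$$\mathbb E[D\mathbf 1_A]=\min_x\{\pi x+\mathbb E(D-x)^+\}=s\varphi(z)\sqrt N+O(1).$$

*Part (b).* Let $a'$ be the other contact point, and put $D=G_{a'}-G_\alpha$. Take $z=\sqrt{\log N}$ and $y=sz/(a'-\alpha)$ in (13):
$$\mathrm{OPT}_N-Nk(\alpha)\le\frac{(1+\epsilon)y^2}{2\rho_\alpha}+\mathbb E\{D-sz\sqrt N+O(\log N)\}^++O(1).$$
Use $x^+\le\exp(\theta x)/\theta$ with $\theta=z/(s\sqrt N)$. Since $\log\mathbb E\exp(\theta D)=z^2/2+o(1)$, the expectation is $O(1/z)$. Letting $\epsilon\downarrow0$ gives the upper bound.

For the lower bound put
$$z^2=(1-\epsilon)\log N,\qquad\pi_N=\frac{sz}{\rho_\alpha(a'-\alpha)^2\sqrt N}.$$
For bounded summands and $z=o(N^{1/6})$, Cramér's theorem gives $\Pr(D\ge sz\sqrt N)\sim1-\Phi(z)$ (Petrov, 1975, Chapter VIII). This eventually exceeds $\pi_N$. So we can choose an event $A$ of probability $\pi_N$ on which $D\ge sz\sqrt N$.

Use the decision (2) at level $a'$ on $A$. Otherwise use it at the level $a''$ defined by $\pi_Na'+(1-\pi_N)a''=\alpha$. This rule is valid. By Lemma 2(i) and Taylor's theorem, its profit minus $Nk(\alpha)$ is at least
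$$\pi_Nsz\sqrt N-\tfrac12(1+o(1))N\rho_\alpha\pi_N^2(a'-\alpha)^2-O(\sqrt{\log N})=(1+o(1))\frac{s^2z^2}{2\rho_\alpha(a'-\alpha)^2}.$$
Let $\epsilon\downarrow0$. ∎

### 4.4 Properties of the Data-Driven Procedure

Let $\mathrm{Reg}_N(\eta)$ denote the regret of a rule under $\eta$. The benchmark is still the best valid rule that knows $\eta$.

**Proposition 3 (Validity and constant regret).** *Under Assumption B, the data-driven algorithm is valid simultaneously for every $\eta$ in the closed simplex once $N$ is large enough. Uniformly on $\mathcal K$,*
$$\kappa(\eta)-o(1)\le\mathrm{Reg}_N(\eta)\le\kappa(\eta)+(\mu+\tfrac12)\epsilon+o(1).$$
*Consequently, a single sequence of rules is valid for every $N$ and every $\eta$, and has $\mathrm{Reg}_N\to\kappa$ uniformly on compact subsets of $\mathcal R$.*

**Proof.** We first omit Step 3 and work along an arbitrary sequence $\eta_N\to\eta\in\mathcal R$.

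*The estimator.* Put $u=\sqrt N(\hat\eta-\eta_N)$. The log-likelihood is concave, and on the good event it is strongly concave near $\eta_N$. Hence $|u|\lesssim\Delta$. Expanding the likelihood equation on that event gives
$$u=F^{-1}\mathbb G_N\psi+N^{-1/2}F^{-1}\big\{(\mathbb G_N\dot\psi)u+\tfrac12(\mathbb E\ddot\psi)[u,u]\big\}+O(\Delta^3/N).$$
The first term has mean zero. The term in braces converges in distribution and is $O(\Delta^2)$. So $\sqrt N\,\mathbb Eu$ has a limit that depends only on $\eta$.

*The FDR.* Let $\beta$ be any statistic that is bounded on the good event and converges in probability to a constant $\beta_\infty$. Differentiating $\mathbb E_\eta\chi_\eta=0$ gives $\mathbb E\dot\chi=-\mathbb E[\chi\psi]$. Thus
$$e:=\sqrt N(\hat a-\alpha)=\mathbb G_N\chi-\mathbb E[\chi\psi]^\top u+o_P(1),\qquad|e|\lesssim\Delta.\tag{14}$$

Let $\dot Q$ and $\ddot Q$ be the $\eta$-derivatives of $Q(\hat x)$ with $\hat x$ held fixed, and put $\nu=\mathbb E[c\dot qI]/\bar c$. On the good event $Q_{\hat\eta}(\hat x)=\hat a$. Expanding both sides around $\eta_N$ gives
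$$\begin{aligned}N\{Q(\hat x)-\alpha\}={}&NP_N\chi+\sqrt N(\mathbb E\dot\chi-\nu)^\top u+\{\mathbb G_N\dot\chi-\sqrt N(\dot Q-\nu)\}^\top u\\&+\tfrac12u^\top(P_N\ddot\chi-\ddot Q)u-\beta+O(\Delta^3/\sqrt N).\end{aligned}$$
The first term has mean zero, and the mean of the second converges.

We have $\dot Q=P_N(c\dot q\hat x)/P_N(c\hat x)$. By (10), (11) and (14), $\sqrt N(\dot Q-\nu)$ is a linear combination of normalized i.i.d. sums, up to $o_P(1)$. This combination does not involve $\beta$. The strip bound in Lemma 3 gives $\sqrt N|\dot Q-\nu|\lesssim\Delta$. Also, $\ddot Q$ is bounded and converges in probability to $\mathbb E[c\ddot qI]/\bar c$. So the third and fourth terms converge in distribution and are uniformly integrable.

Randomizing the fractional coordinate changes the FDR by $O(N^{-2})$. Therefore
$$N(\mathrm{FDR}-\alpha)\to\beta^*(\eta)-\beta_\infty,\tag{15}$$
where $\beta^*(\eta)$ depends neither on the sequence $\eta_N$ nor on $\beta$.

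With $\beta=0$, (15) says that $\beta_N(\eta_N)\to\beta^*(\eta)$ along every such sequence. Hence $\beta^*$ is continuous and the convergence is locally uniform on $\mathcal R$. We may therefore take $\beta=\beta_N(\hat\eta)+\epsilon$ in (15). This gives $N(\mathrm{FDR}-\alpha)\to-\epsilon$, locally uniformly on $\mathcal R$.

*The regret.* By (14), the coefficient of $r$ in (8) is
$$\mathbb G_N(\chi-\chi^\circ)-\mathbb E[(\chi-\chi^\circ)\psi]^\top F^{-1}\mathbb G_N\psi+o_P(1).$$
This is the normalized sum of the residual of $\chi-\chi^\circ$ after projection on the score. Its normal limit is independent of the $N(0,F^{-1})$ limit of $u$, and has variance at most $\epsilon/\rho$ on $\mathcal K$. By (3), (8) and uniform integrability,
$$\kappa\le\lim\mathbb ER(\hat x)\le\kappa+\epsilon/2.$$
By (12), the regret is $\mathbb ER(\hat x)+\mu\epsilon+o(1)$. This proves the regret bounds for Steps 1–2.

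*Validity on the simplex.* Take a compact neighborhood $\mathcal K'\subset\mathcal R$ of $\mathcal K$. Steps 1–2 are valid on $\mathcal K'$ for large $N$, and Step 3 can only lower the FDR. For $\eta\in\mathcal K$, the Dvoretzky–Kiefer–Wolfowitz inequality bounds the probability of cancellation by $2\exp(-2\sqrt N)$. So Step 3 changes the regret by $o(1)$.

The distribution function of $Z$ is an affine and injective function of $\eta$. Outside $\mathcal K'$, it is therefore a fixed positive distance from those indexed by $\mathcal K$. There, cancellation occurs with probability tending to one uniformly, so the FDR is eventually below $\alpha$.

*A single sequence.* Exhaust $\mathcal R$ by compact sets $\mathcal K_n$, each inside the interior of the next. Choose $\epsilon_n$ and increasing thresholds $N_n$ so that, for $N\ge N_n$, the $n$th algorithm is valid everywhere and has $|\mathrm{Reg}_N-\kappa|\le1/n$ on $\mathcal K_n$. Use it for $N_n\le N<N_{n+1}$, and make no switches for $N<N_1$. ∎

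**Proposition 4 (Optimality of the constant).** *Under Assumption B, fix $\eta\in\mathcal R$. Every sequence of rules that is valid on a neighborhood of $\eta$ satisfies*
$$\sup_{U\subset\mathbb R^d\text{ finite}}\ \liminf_{N\to\infty}\ \max_{u\in U}\mathrm{Reg}_N(\eta+u/\sqrt N)\ge\kappa(\eta).$$

**Proof.** We turn the rule $\delta$ into an estimator of $\eta$. A subscript $u$ refers to the parameter $\eta+u/\sqrt N$. These models are mutually contiguous, so $o_P(1)$ has the same meaning under each. Validity and (12) give
$$\mathrm{Reg}_N(\eta+u/\sqrt N)\ge\mathbb E_uR_u(\delta)-o(1).\tag{16}$$

Let $x^*$ be the fractional solution computed under $\eta$ at level $\alpha+P_N\chi^\circ_\eta$, clipped to $[0,1]$. Under the model indexed by $u$, its scaled parameter error is $-u$, and its scaled level is $e=(\xi_r+\Gamma^\top u)/\rho+o_P(1)$. Lemma 3 gives
$$R_u(x^*)=\tfrac12u^\top Ju+o_P(1).$$

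Define the statistic $T=N^{-1/2}\{\dot L(\delta)-\dot L(x^*)\}$, with derivatives taken at $\eta$ and decisions held fixed. Let
$$A_M=\{\|\delta-x^*\|_1\le M\sqrt N,\ C(x^*)\ge N\bar c/2\}.$$
On $A_M$, the differences $V(\delta)-V(x^*)$ and $N\{Q(\delta)-Q(x^*)\}$ are $O(\sqrt N)$ near $\eta$. So are their first two $\eta$-derivatives. Since $\mu$ is continuously differentiable, $T$ is bounded on $A_M$, and there
$$L_u(\delta)-L_u(x^*)=L_0(\delta)-L_0(x^*)+u^\top T+o(1).$$
Thus on $A_M$, for each fixed $u$,
$$R_u(\delta)=S(u)+o_P(1),\qquad S(u)=\tfrac12u^\top Ju-u^\top T+R_0(\delta).$$

Because $R_u\ge0$, we have $S(u)\ge-o_P(1)$ on $A_M$. The gradient of $S$ is bounded on bounded sets, so a finite net makes this inequality uniform over bounded $u$. Let $\hat u=J^+T$, where $J^+$ is the pseudoinverse, and let $u_0$ be the projection of $u$ on the kernel of $J$. Completing the square gives, on $A_M$,
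$$S(u)=\tfrac12(u-\hat u)^\top J(u-\hat u)+S(\hat u+u_0)\ge\tfrac12(u-\hat u)^\top J(u-\hat u)-o_P(1).$$

Fix $M'>0$. Lemma 3(i), applied to both $\delta$ and $x^*$, shows that
$$\lim_{M\to\infty}\limsup_N{\Pr}_u\{A_M^c,\ R_u(\delta)\le M'\}=0.$$
With the loss $l(x)=\min(x^\top Jx/2,M')$, we conclude that $\mathbb E_uR_u(\delta)\ge\mathbb E_ul(\hat u-u)-o(1)$ for each $u$. The statistic $\hat u$ depends on neither $u$ nor $M$.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). In a model that is differentiable in quadratic mean with nonsingular information $F$, every estimator sequence $\eta+\hat u/\sqrt N$ and every bowl-shaped loss $l$ satisfy
$$\sup_{U\text{ finite}}\liminf_N\max_{u\in U}\mathbb E_ul(\hat u-u)\ge\int l\,dN(0,F^{-1}).$$
Our model qualifies because its log-density has bounded derivatives. Randomized rules are covered by appending an independent uniform variable to each observation. Combine this with (16) and let $M'\to\infty$. ∎

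## 5 Illustration

All three regimes of Proposition 2 already occur with equal costs. Let $c=\Pi=1$ and $\ell\in\{0,1\}$, so that $v=1-q$. Let $q$ have density $2q$ on $(0,1)$, and take $Z=\log\{(1-q)/q\}$.

Here $\bar a=2/3$, and the population rule at level $a$ switches when $q<3a/2$. Direct calculation gives
$$k(a)=\tfrac94a^2(1-a),\qquad t_a=\frac{2-3a}a,\qquad b_a=\frac2{a^2},\qquad\rho_a=\tfrac92(3a-1).$$
The line $9a/16$ touches $k$ at $0$ and $1/2$, and $s^2=135/1024$. Proposition 2 yields the following table.

| Level | Regret of RBL |
|---|---|
| $0<\alpha<1/2$ | $\frac9{16}\alpha(1-2\alpha)^2N+\frac{\sqrt{135}}{32}\varphi(\Phi^{-1}(2\alpha))\sqrt N+O(1)$ |
| $\alpha=1/2$ | $\big(\frac{15}{128}+o(1)\big)\log N$ |
| $1/2<\alpha<2/3$ | $\dfrac{2+(2-3\alpha)^2(4-9\alpha^2)}{16(3\alpha-1)}+o(1)$ |

By Proposition 1, the oracle algorithm has zero regret in every row and for every $N$.

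The transition can also occur at conventional levels. If $q$ has density $\gamma q^{\gamma-1}$ with $\gamma>1$, then $k(a)\propto a^\gamma(1-a)$ below $\bar a$, and the transition is at $1-1/\gamma$. This equals $0.05$ when $\gamma=20/19$.

## 6 Additional Related Work

Sun and Cai (2007) and Basu, Cai, Das and Sun (2018) prove optimality when the FDR is replaced by a ratio of expectations. The latter paper introduces a value-to-cost ranking, and Gang, Fu, James and Sun (2023) study a related ranking that rewards effect sizes. He, Luo and Guo (2026) control the unweighted FDR for rankings by a utility function and optimize that function under a population constraint. Our benchmark is instead the best of all rules satisfying the original constraint.

The Lagrangian calibration in Section 3.2 follows Heller and Rosset (2021). Their solution relies on one ordering by local false discovery rates, which is not available with unequal costs and values. Listing candidate sets through the crossings of lines is a device from assortment optimization (Rusmevichientong, Shen and Shmoys, 2010).

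The idea of randomizing between two levels, and the resulting linear gain, are due to Nie and Wu (2023) in the unweighted case. The square-root term in Proposition 2(c) has the same form as the second-order term in variable-length compression with errors (Kostina, Polyanskiy and Verdú, 2015).

For selecting a fixed fraction of experiments under a parametric prior, Coey and Hung (2022) obtain average regret $O_P(1/N)$ and show by example that this rate can be attained. Their problem has no error constraint that depends on the unknown prior. Mixtures with known components are used for testing by Stephens (2017), and our level correction is a bootstrap calibration in the spirit of Beran (1988).

## 7 Discussion

The value-to-weight ranking of Basu and Berman remains the right building block when all rules are allowed, but its level should depend on the data. At regular levels, fixing the level and learning the prior each cost a bounded total profit, and we have identified both amounts.

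The results have several limits. Validity averages over the prior and requires a correctly specified model. Propositions 3 and 4 concern finite mixtures and regular parameters. Elsewhere the data-driven rule is valid but may make no switches, and the sample-size thresholds in its construction are not explicit. Proposition 2 does not cover degenerate tangencies or lines with three or more contact points.

Finally, the gain in Proposition 2(c) comes from letting the realized wasted share vary widely between data sets. A firm that objects to this variation should impose a stronger constraint than the FDR.

## Appendix: Hardness Without the Sign Condition

Consider a subset-sum instance with positive integers $c_1,\dots,c_n$ and a positive integer target $S$. Put $s_0=S+1$ and $\alpha=\frac14+\frac1{2s_0}$, and let the data be constant.

Experiment $j\ge1$ has cost $c_j$, value $-c_j$ and $q_j=1/4$. Experiment $0$ has cost $1$, value $2s_0^2$ and $q_0=3/4$. Two-point lift distributions and suitable baseline profits realize these numbers.

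With $\lambda=2s_0^2$, a decision that includes experiment $0$ and has total cost $s$ satisfies
$$V-\lambda(Q-\alpha)=2s_0^2-S-\frac{(s-s_0)^2}s.$$
Every other decision gives at most $\lambda\alpha<2s_0^2-S$.

If some subset sums to $S$, adding experiment $0$ to it gives a valid decision with profit $2s_0^2-S$. Otherwise the display shows that the optimal profit over all valid rules, including randomized ones, is strictly smaller. Computing the optimal profit exactly is therefore NP-hard.
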